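# Limits on the reuse of model evaluations in adaptive surrogates for Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods for Bayesian inverse problems fit a polynomial surrogate over each member of a sequence of Gaussian distributions that approaches the posterior. We ask how many model evaluations can be saved by sharing them among these fits. The sequence is treated as given. For every model, each surrogate must have expected squared error within a factor $1+\epsilon\le2$ of that of the best polynomial of total degree $N$ in $n$ variables. Along the tempered posteriors of a linear Gaussian problem, with any schedule, we show that the least number of evaluations is
$$\frac1\epsilon\binom{n+N}{N}\Big(1+\sum_k\min\{1,\ell_k\}\Big)$$
up to absolute constants. Here $\ell_k$ is the Fisher–Rao length of step $k$ after all covariances are multiplied by $1+2N/(n+1)$. We also obtain matching bounds for geometric tempering of nonlinear problems with a unique, well separated, nondegenerate best fit, in the small-noise limit. The lower bounds allow adaptive sampling and arbitrary surrogates. The upper bounds use the whole sequence in advance, and a sequential variant loses at most a logarithmic factor.

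## 1. Introduction

When the forward model of an inverse problem is expensive, Bayesian computation is usually carried out with a surrogate. A polynomial surrogate built over the prior can fail once the data are informative [15], and error analysis favors surrogates that are accurate under the posterior [11]. Li and Marzouk [14] construct such surrogates by tempering the likelihood. Their algorithm passes through a sequence of Gaussian *biasing distributions* and computes a polynomial chaos expansion over each, using new model evaluations every time. They close by suggesting that evaluations from earlier iterations be reused. Reuse across tempering steps has since been built into related algorithms [17].

For a single distribution, the cost of a surrogate is well understood. In a space of dimension $m$, weighted least squares with $O(m\ln m)$ samples is nearly as accurate as the best approximation [6]. The logarithm can be removed [3, 4, 9], and $m/\epsilon$ is the right order for a factor $1+\epsilon$ in the squared error [3]. Samples can be recycled at little cost when the distribution is fixed and the space grows [1, 16]. Online row sampling [7] treats a measure that increases monotonically, at a cost governed by the logarithm of a ratio of Gram determinants. We know of no earlier sharp bounds for a distribution that moves and contracts.

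How much, then, can reuse save? Two Gaussians can overlap substantially and still define very different norms on polynomials: halving a variance divides the squared norm of $y^N$ by $2^N$. One might therefore expect old evaluations to lose their value as the degree grows. We show that the degree enters only through the dimension $m$ of the polynomial space and an *inflation* of each Gaussian, whose covariance is multiplied by $1+2N/(n+1)$.

Specifically, we require a near-best surrogate at every step, for every model, and prove two bounds for an arbitrary given sequence of Gaussians. The upper bound is proportional to the length of the inflated sequence. The lower bound is proportional to the number of its members that can be told apart. They agree up to absolute constants for linear Gaussian tempering, and for geometric tempering of nondegenerate nonlinear problems at small noise. In the latter case, reuse gains at most a constant factor whenever consecutive temperatures have ratio at least $1+n^{-1/2}$. The upper bounds assume that the sequence does not depend on the random evaluation points; we return to this restriction in Section 5.

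Section 2 formulates the problem. Section 3 gives the sampling algorithm and the lower bound, and Section 4 evaluates them for tempered posteriors. Section 5 discusses the scope of the results. Two lemmas on Hermite expansions are proved in the appendices.

## 2. Biasing distributions and polynomial chaos surrogates

Let $\pi$ be a prior density on $\mathbb R^n$ and let $\Phi$ be the negative log-likelihood. The tempered posteriors are
$$\pi_\beta(y)\propto e^{-\beta\Phi(y)}\pi(y),\qquad\beta\ge0 .$$
At each temperature, the method of [14] aims at the Gaussian with the mean and covariance of $\pi_\beta$, or at its uncorrelated version. For now, let $p_k=\mathcal N(\mu_k,\Sigma_k)$, $k=0,\dots,K$, be any nondegenerate Gaussians.

Let $V$ be the space of polynomials of total degree at most $N$, and put $m=\dim V=\binom{n+N}{N}$. For a component $g$ of the forward model, write
$$\|g\|_k^2=\int g^2p_k,\qquad e_k(g)=\min_{f\in V}\|g-f\|_k .$$
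Thus $e_k(g)$ is the error of the exact polynomial chaos expansion over $p_k$.

A *scheme* evaluates $g$ at finitely many points and returns functions $\tilde g_0,\dots,\tilde g_K$, which need not be polynomials. Each point may depend on the whole sequence $(p_k)$, on random choices, and on earlier values of $g$. The scheme is *$\epsilon$-accurate* if
$$\mathbb E\|g-\tilde g_k\|_k^2\le(1+\epsilon)\,e_k(g)^2,\qquad k=0,\dots,K,\tag{2.1}$$
for every $g$ that is square integrable under all the $p_k$. Its cost is the supremum over $g$ of the expected number of evaluations. We denote by $T^*(\epsilon)$ the infimum of the costs of $\epsilon$-accurate schemes.

The inflated distributions are
$$\bar p_k=\mathcal N(\mu_k,\varrho\Sigma_k),\qquad\varrho=1+\frac{2N}{n+1}.$$
A smooth path of inflated Gaussians has Fisher–Rao speed $v$, where
$$v^2=\tfrac12\big\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\big\|_F^2+\varrho^{-1}\big|\Sigma^{-1/2}\dot\mu\big|^2 .\tag{2.2}$$
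Let $d_k$ be the infimum of the lengths of such paths from $\bar p_{k-1}$ to $\bar p_k$. Let $B_{kl}=\int\sqrt{\bar p_k\bar p_l}$. We measure the sequence by
$$\mathcal L=1+\sum_{k=1}^K\min\{1,d_k\},\qquad\mathcal D=\max_w\frac1{w^{\mathsf T}Bw},$$
where $w$ ranges over probability vectors. The number $\mathcal D$ is the maximum diversity of the similarity matrix $B$ in the sense of [13]. It equals $1$ when the distributions coincide and approaches $K+1$ as they separate.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. Reusing model evaluations

### 3.1. Two properties of Hermite expansions

Let $\phi_k(y)\in\mathbb R^m$ list a basis of $V$ that is orthonormal under $p_k$. The Christoffel density $\kappa_k=|\phi_k|^2p_k$ has mass $m$ and gives the optimal sampling distribution of [6, 10]. The first lemma compares it with the inflated Gaussian, uniformly in dimension and degree.

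**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that $\kappa_k(y)\le C_0\,m\,\bar p_k(y)$ for all $n$, $N$ and $y$.*

*Proof.* See Appendix A. ∎

To compare different steps, we place them in a common Hilbert space. Let $P_k$ be the orthogonal projection of $L^2(\mathbb R^n,dy)$ onto $W_k=\sqrt{p_k}\,V$, and let $\|\cdot\|_{\rm tr}$ be the trace norm.

**Lemma 3.2.** $\|P_k-P_{k-1}\|_{\rm tr}\le2m\min\{1,d_k\}$.

*Proof.* See Appendix B. ∎

### 3.2. Sampling algorithm

The idea is to design the sample for a single operator that dominates every $P_k$. On $W=W_0+\dots+W_K$, define
$$Q=P_0+\sum_{k=1}^K(P_k-P_{k-1})_+,$$
where $(\cdot)_+$ is the positive part. Each difference has trace zero, so telescoping and Lemma 3.2 give
$$Q\succeq P_k\ \text{ for all }k,\qquad\operatorname{tr}Q\le m\mathcal L .\tag{3.1}$$
In particular, $Q$ is positive definite on $W$. Let $\psi(y)$ list an orthonormal basis of $W$, and identify operators on $W$ with matrices in this basis.

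The dimension of $W$ can be much larger than $\operatorname{tr}Q$, so we need a sample size that depends only on the trace. We use the lower barrier of Batson, Spielman and Srivastava [2], randomized as in [4], and start it from $Q$. A dimension-free form of the barrier method appears in [8]. The last step below is a Monte Carlo correction of the residual, as in [12].

> **Algorithm 1.**
>
> 1. Set $\delta=1/(3m\mathcal L)$, $T=\lceil6m\mathcal L\rceil$ and $R=Q$.
> 2. For $i=1,\dots,T$, form
> $$S=(R^{-1}-\delta I)^{-1},\qquad r(y)=\frac{|S\psi(y)|^2}{\delta\operatorname{tr}S^2}-\psi(y)^{\mathsf T}S\psi(y).$$
> Draw $y_i$ with density proportional to $r_+$ and set $w_i=1/r(y_i)$. Replace $R$ by $\big(S^{-1}+w_i\psi(y_i)\psi(y_i)^{\mathsf T}\big)^{-1}$.
> 3. For each $k$, let $\hat g_k$ minimize $\sum_iw_i\,p_k(y_i)\,(g-f)^2(y_i)$ over $f\in V$.
> 4. Draw an independent Poisson process $\Pi$ of unit intensity on $\mathbb R^n\times(0,\infty)$, shared by all $k$. Return
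> $$\tilde g_k=\hat g_k+\frac\epsilon5\sum_{\substack{(y,u)\in\Pi\\u\le5\kappa_k(y)/\epsilon}}(g-\hat g_k)(y)\,\frac{\phi_k(y)^{\mathsf T}\phi_k(\cdot)}{|\phi_k(y)|^2}.$$

**Theorem 3.3.** *For every given sequence of Gaussians and every $\epsilon>0$, Algorithm 1 is $\epsilon$-accurate and has cost at most $(7+5/\epsilon)\,m\mathcal L$.*

*Proof.* We first show that step 2 preserves $R\succ0$ and $\operatorname{tr}R\le m\mathcal L$. Under these conditions $R\preceq S\preceq\frac32R$, so
$$\int r=\delta^{-1}-\operatorname{tr}S\ge\frac1{2\delta},\qquad\operatorname{tr}S-\operatorname{tr}R=\delta\operatorname{tr}(RS)\le\delta\operatorname{tr}S^2 .$$
By the Sherman–Morrison formula, the new $R$ has trace
$$\operatorname{tr}S-\frac{|S\psi(y_i)|^2}{r(y_i)+\psi(y_i)^{\mathsf T}S\psi(y_i)}=\operatorname{tr}S-\delta\operatorname{tr}S^2\le\operatorname{tr}R ,$$
and it is positive definite. The bound on $\int r$ also gives
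$$\mathbb E\sum_iw_ih(y_i)\le2T\delta\int h\qquad\text{for all }h\ge0 .\tag{3.2}$$

At the end of step 2,
$$R^{-1}=Q^{-1}-T\delta I+\sum_iw_i\psi(y_i)\psi(y_i)^{\mathsf T}\succ0 .$$
For $x\in W_k$, (3.1) implies
$$\langle x,Q^{-1}x\rangle=\sup_z\big(2\langle x,z\rangle-\langle z,Qz\rangle\big)\le\sup_z\big(2\langle x,P_kz\rangle-\|P_kz\|^2\big)=\|x\|^2 .$$
Taking $x=\sqrt{p_k}f$, we obtain, simultaneously for all $k$,
$$\sum_iw_i\,p_k(y_i)f(y_i)^2\ge(T\delta-1)\|f\|_k^2\qquad\text{for all }f\in V.\tag{3.3}$$

Let $g_k^*\in V$ attain $e_k(g)$. Then $\hat g_k-g_k^*$ is the projection of $g-g_k^*$ onto $V$ in the discrete inner product of step 3. By (3.2), (3.3) and $T\delta\ge2$,
$$\mathbb E\|\hat g_k-g_k^*\|_k^2\le\frac{2T\delta}{T\delta-1}\,e_k(g)^2\le4e_k(g)^2 .\tag{3.4}$$
Hence $\mathbb E\|g-\hat g_k\|_k^2\le5e_k(g)^2$.

Now condition on $\hat g_k$. The formulas for the mean and variance of a Poisson sum show that $\tilde g_k$ has mean $g_k^*$ and
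$$\mathbb E\big[\|\tilde g_k-g_k^*\|_k^2\,\big|\,\hat g_k\big]=\frac\epsilon5\|g-\hat g_k\|_k^2 .$$
Since $g-g_k^*$ is orthogonal to $V$, this proves (2.1).

Finally, $\kappa_k=\psi^{\mathsf T}P_k\psi\le\psi^{\mathsf T}Q\psi$. The expected number of distinct points in step 4 is therefore $(5/\epsilon)\int\max_k\kappa_k\le5m\mathcal L/\epsilon$. Also $T\le7m\mathcal L$. ∎

### 3.3. Sequential sampling

Step 4 needs no knowledge of future distributions. Steps 1–3 can be modified to have the same property.

**Proposition 3.4.** *Suppose that $K$ is known and that a fixed sequence $p_0,\dots,p_K$ is revealed one member at a time. There is an $\epsilon$-accurate scheme that returns $\tilde g_k$ before seeing $p_{k+1}$ and has cost at most*
$$\big(8\ln(2m(K+1))+3+5/\epsilon\big)\,m\mathcal L .$$

*Proof.* Put $M=8\ln(2m(K+1))$ and take a second, independent Poisson process. At step $k$, use its points $(y,u)$ with $u\le M\kappa_k(y)$, with least-squares weights $1/(M|\phi_k(y)|^2)$. The Gram matrix has mean $I$, and each summand has norm $1/M$.

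We use the matrix Chernoff inequality [18]: a sum of independent positive semidefinite $m\times m$ matrices, with norms at most $1/M$ and total mean $I$, has an eigenvalue below $\frac12$ with probability at most $me^{-M/8}$. It extends to Poisson sums by binomial approximation. Here $me^{-M/8}=1/(2(K+1))$.

If no eigenvalue is below $\frac12$, let $\hat g_k$ be the weighted least-squares fit. Otherwise run steps 1–3 for $p_k$ alone, using $6m$ new points. As in (3.4), each case contributes at most $2e_k(g)^2$ to $\mathbb E\|\hat g_k-g_k^*\|_k^2$. Step 4 then gives (2.1). The expected number of points used before step 4, over all $k$, is at most $M\int\max_k\kappa_k+3m$. ∎

### 3.4. Lower bound

We now show that every scheme must pay separately for distributions whose inflated versions can be told apart. The proof is an average-case argument with Gaussian noise, of the kind used for one distribution in [3]. Since a scheme may adapt to the values it sees, a single random model must be difficult at many steps at once. We achieve this by planting independent polynomials in disjoint regions, with amplitudes chosen so that they barely interfere.

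**Theorem 3.5.** *For every sequence of Gaussians and every $\epsilon>0$,*
$$T^*(\epsilon)\ge\frac{c\,m\,\mathcal D}{\epsilon\,(1+\epsilon)^{3/2}} .$$
*This remains true if accuracy and cost are tested only on smooth, compactly supported $g$.*

*Proof.* Put $\delta=1/(12(1+\epsilon))$, $\eta=\delta^{3/2}/(2C_0)$ and $\gamma=8\epsilon$.

*Step 1: a separated subfamily.* Let $w$ attain $\mathcal D$. Optimality gives $(Bw)_k=1/\mathcal D$ whenever $w_k>0$, and hence $w_k\le1/\mathcal D$. Select each index $k$ independently with probability $\eta\mathcal Dw_k/2$. Given that $k$ is selected, the sum of $B_{kl}$ over the other selected indices has mean at most $\eta/2$. Discard those $k$ for which this sum exceeds $\eta$. By Markov's inequality, at least $\eta\mathcal D/4$ indices remain on average. After relabeling, we thus have $p_1,\dots,p_J$ with
$$J\ge\eta\mathcal D/4,\qquad\sum_{l\ne k}B_{kl}\le\eta\quad(k=1,\dots,J).$$
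From now on, $k$ and $l$ range over this subfamily.

*Step 2: regions and amplitudes.* The open sets
$$E_k=\Big\{y:\sum_{l\ne k}\sqrt{\bar p_l(y)/\bar p_k(y)}<\sqrt\delta\Big\}$$
are disjoint. Markov's inequality gives $\int_{E_k^c}\bar p_k\le\eta/\sqrt\delta$, so $\int_{E_k^c}\kappa_k\le\delta m/2$ by Lemma 3.1. Choose a finite union of closed dyadic cubes $F_k\subset E_k$ such that
$$\int_{F_k^c}\kappa_k\le\delta m .\tag{3.5}$$
Raising a Gaussian density to the power $\varrho$ divides its covariance by $\varrho$. Thus $\bar p_k^{\,\varrho}=a_kp_k$ for some $a_k>0$. Since $\varrho\ge1$,
$$\sum_{l\ne k}a_lp_l\le\delta\,a_kp_k\qquad\text{on }F_k .\tag{3.6}$$
Define
$$\Lambda=\sum_la_lp_l,\qquad Z=\sum_ka_k^{-1}\int_{F_k}|\phi_k|^2\Lambda .$$
By (3.6), $Z\le2Jm$.

*Step 3: a random model.* Divide the $F_k$ into dyadic cubes of side $h$, with centers $x_i$. For each cube take a smooth function $0\le\chi_i\le1$, supported in its interior and equal to $1$ outside a fraction $h$ of its volume. Let $\theta_k\sim\mathcal N(0,I_m)$ and $\xi_i\sim\mathcal N(0,1)$ be independent, and set
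$$g=\sum_ig_i\chi_i,\qquad g_i=a_k^{-1/2}\big(\sqrt\gamma\,\theta_k^{\mathsf T}\phi_k(x_i)+|\phi_k(x_i)|\,\xi_i\big)\quad\text{for }x_i\in F_k .$$
Below, $o(1)$ refers to $h\to0$ with everything else fixed.

To bound $e_k(g)$, compare $g$ with $f_k=\sqrt{\gamma/a_k}\,\theta_k^{\mathsf T}\phi_k\in V$. By independence, $\sum_ka_k\mathbb E\|g-f_k\|_k^2$ splits into three parts, up to $o(1)$:

- The variables $\xi_i$ contribute $Z$.
- On $F_k$, $f_k$ cancels the $\theta_k$ term of $g$. Off $F_k$ it contributes at most $\gamma\delta m$, by (3.5).
- The $\theta_k$ term of $g$ contributes at most $\gamma\delta m$ in total to the norms with index $l\ne k$, by (3.6).

Therefore
$$\sum_ka_k\,\mathbb E\,e_k(g)^2\le Z+2\gamma\delta Jm+o(1).\tag{3.7}$$

*Step 4: the error of a scheme.* Consider an $\epsilon$-accurate scheme of finite cost $\bar T$. Each evaluation reveals at most one $g_i$. Condition on the random choices of the scheme and on all values it observed. Its points and its decision to stop are functions of these data, so the conditional law of $g$ is the same as if the revealed cubes had been fixed beforehand. Thus $\theta_k$ has conditional covariance
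$$\Gamma_k=\Big(I+\gamma\sum_{\text{revealed }x_i\in F_k}\frac{\phi_k(x_i)\phi_k(x_i)^{\mathsf T}}{|\phi_k(x_i)|^2}\Big)^{-1}\preceq I .$$
An unrevealed $g_i$ with $x_i\in F_k$ has conditional variance
$$a_k^{-1}\big(\gamma\,\phi_k^{\mathsf T}\Gamma_k\phi_k+|\phi_k|^2\big)(x_i).$$
This expression is bounded uniformly in $h$, and the revealed cubes have expected volume at most $\bar Th^n$. At each point, the conditional mean squared error of any surrogate is at least the conditional variance. Integrating against $\Lambda$, and using $\Lambda\ge a_kp_k$ and (3.5), gives
$$\sum_ka_k\,\mathbb E\|g-\tilde g_k\|_k^2\ge Z+\gamma\Big(\mathbb E\sum_k\operatorname{tr}\Gamma_k-\delta Jm\Big)-o(1).\tag{3.8}$$
Moreover, $\mathbb E\sum_k\operatorname{tr}\Gamma_k^{-1}\le Jm+\gamma\bar T$. By Jensen's inequality,
$$\mathbb E\sum_k\operatorname{tr}\Gamma_k\ge\frac{(Jm)^2}{Jm+\gamma\bar T}.$$

Combining (2.1), (3.7) and (3.8), and letting $h\to0$, we find
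$$\frac{Jm}{Jm+\gamma\bar T}\le\frac{2\epsilon}\gamma+3(1+\epsilon)\delta=\frac12 .$$
Hence $\bar T\ge Jm/(8\epsilon)\ge\eta\,m\mathcal D/(32\epsilon)$. ∎

The difficult models are compatible with any prescribed tempering path. Given a smooth, compactly supported $g$, choose $a>\sup|g|$ and append the outputs $g$ and $\sqrt{a^2-g^2}$ to a forward model, with zero data and independent standard Gaussian noise. This adds a constant to $\Phi$ and leaves every $\pi_\beta$ unchanged.

## 4. Examples

We show that Theorems 3.3 and 3.5 agree for two classes of problems. Both arguments use the following observation. Suppose that there are real labels $s_k$ with
$$B_{kl}\le2e^{-|s_k-s_l|/560},\tag{4.1}$$
and that the labels meet $J$ of the intervals $[j,j+1)$, $j\in\mathbb Z$. Put equal weights on one index from each of these intervals. Summing a geometric series gives $w^{\mathsf T}Bw\le C/J$, so
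$$\mathcal D\ge cJ .\tag{4.2}$$

### 4.1. Linear Gaussian tempering

**Theorem 4.1.** *Let $p_k=\pi_{\beta_k}$, with $0\le\beta_0<\dots<\beta_K$, be tempered posteriors of a problem with Gaussian prior, linear forward model and additive Gaussian noise. Let $\ell_k=\int_{\beta_{k-1}}^{\beta_k}v\,d\beta$, with $v$ as in (2.2). For all $n$, $N$ and $0<\epsilon\le1$,*
$$T^*(\epsilon)\asymp\frac m\epsilon\Big(1+\sum_{k=1}^K\min\{1,\ell_k\}\Big).$$

*Proof.* The upper bound follows from Theorem 3.3, since $d_k\le\ell_k$.

For the lower bound, change variables affinely so that $\pi=\mathcal N(0,I)$ and $\Phi=\frac12\sum_jh_j(y_j-z_j)^2+\text{const}$, with $h_j\ge0$. Writing $A_j=h_j/(1+\beta h_j)$, we have
$$v^2=\sum_{j:\,h_j>0}\Big(\frac{A_j^2}2+\frac{z_j^2A_j^3}{\varrho h_j}\Big).\tag{4.3}$$
Since $A_j'=-A_j^2$ and $A_j\le\sqrt2\,v$, it follows that $|(v^2)'|\le3\sqrt2\,v^3$. On an arc of unit length, $v^2$ therefore varies by a factor of at most $e^{3\sqrt2}<70$.

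The inflated densities are proportional to $e^{-\beta\Phi/\varrho}\pi^{1/\varrho}$. They form an exponential family whose log-normalizer $\Psi$ satisfies $\Psi''=v^2$. For $k<l$,
$$-\ln B_{kl}=\frac{\Psi(\beta_k)+\Psi(\beta_l)}2-\Psi\Big(\frac{\beta_k+\beta_l}2\Big)=\frac12\int_{\beta_k}^{\beta_l}\min\{\beta-\beta_k,\beta_l-\beta\}\,v^2\,d\beta .$$
A subinterval $[a,b]$ of unit arc length contributes at least $\frac18(b-a)^2\min_{[a,b]}v^2\ge\frac1{560}$. Thus (4.1) holds with $s_k=\ell_1+\dots+\ell_k$.

The steps that start in one interval $[j,j+1)$ contribute at most $2$ to $\sum_k\min\{1,\ell_k\}$. Hence $1+\sum_k\min\{1,\ell_k\}\le3J$. Now apply (4.2) and Theorem 3.5. ∎

For instance, suppose that $r$ coordinates are observed directly, with data $z\in\mathbb R^r$ and noise variance $\sigma^2\le\frac14$. Take any schedule from $\beta=0$ to $\beta=1$ with all $\ell_k\le1$. Integrating the speed in (4.3) gives
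$$T^*(\epsilon)\asymp\frac m\epsilon\Big(\sqrt r\,\ln\frac1\sigma+\frac{|z|}{\sqrt\varrho}\Big),$$
however many steps there are. Relative to the cost of one surrogate, contraction is equally expensive at every degree, while translation becomes cheaper as $N/n$ grows.

For comparison, take $z=0$. The logarithm of the ratio of the Gram determinants of $V$ under $\pi$ and $e^{-\Phi}\pi$, with $\min\Phi=0$, is then $\frac12m\varrho r\ln(1+\sigma^{-2})$. A bound based on that quantity, as in [7], is too large by a factor of order $\varrho\sqrt r$.

### 4.2. Nonlinear problems

For a nonlinear problem the biasing distributions need not lie in a one-parameter exponential family. Their volumes alone still give a lower bound.

**Proposition 4.2.** *For any sequence of Gaussians, let $J$ be the number of distinct values of $\lfloor n^{-1/2}\ln\det\Sigma_k\rfloor$. Then $T^*(\epsilon)\ge c\,mJ/\epsilon$ for $0<\epsilon\le1$.*

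*Proof.* Put $s_k=n^{-1/2}\ln\det\Sigma_k$, and let $e^{t_1},\dots,e^{t_n}$ be the eigenvalues of $\Sigma_k^{-1}\Sigma_l$. A difference in means only decreases $B_{kl}$, so
$$-\ln B_{kl}\ge\frac12\sum_j\ln\cosh\frac{t_j}2\ge\frac n2\ln\cosh\frac{s_l-s_k}{2\sqrt n}\ge\frac12\ln\cosh\frac{s_l-s_k}2 .$$
The second inequality uses the convexity of $\ln\cosh$, and the third uses the concavity of $u\mapsto\ln\cosh\sqrt u$. This implies (4.1). Apply (4.2) and Theorem 3.5. ∎

This bound is sharp at small noise. Let $\Phi=\Phi_0/\sigma^2$ with $\sigma^2=\tau^{-K}$ for a fixed $\tau>1$, and use the geometric schedule $\beta_k=\tau^{k-K}$.

**Assumption 4.3.** *The function $\Phi_0$ is continuous. It is twice continuously differentiable near a point $y^*$, with positive definite Hessian $H$ at $y^*$, and $\inf_{|y-y^*|>a}\Phi_0>\Phi_0(y^*)$ for every $a>0$. The prior density is continuous, is positive at $y^*$, and has finite second moments.*

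**Theorem 4.4.** *Let Assumption 4.3 hold. Let the $p_k$ be the Gaussians with the means and covariances of the $\pi_{\beta_k}$, or let them all be the corresponding uncorrelated Gaussians. For all sufficiently large $K$ and all $0<\epsilon\le1$,*
$$T^*(\epsilon)\asymp\frac m\epsilon\,K\min\{1,\sqrt n\,\ln\tau\}.$$
*The implied constants are absolute. The threshold for $K$ depends on the problem and on $\tau$.*

*Proof.* We have $\pi_{\beta_k}\propto e^{-\tau^k\Phi_0}\pi$, which does not depend on $K$. By Laplace's method, the law of $\tau^{k/2}(y-y^*)$ converges to $\mathcal N(0,H^{-1})$ together with its first two moments. Indeed, dominated convergence applies near $y^*$, and the remainder is exponentially small in $\tau^k$. In either family, then,
$$\tau^{k/2}(\mu_k-y^*)\to0,\qquad\tau^k\Sigma_k\to\Sigma_\infty\succ0 .$$
The Fisher–Rao distance is continuous and affine invariant, so $\limsup d_k\le\sqrt{n/2}\,\ln\tau$. Theorem 3.3 gives the upper bound.

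The labels in Proposition 4.2 satisfy $s_{k-1}-s_k\to\sqrt n\,\ln\tau$. For large $K$ they meet at least $cK\min\{1,\sqrt n\,\ln\tau\}$ unit intervals, which gives the lower bound. ∎

Building each surrogate separately costs order $mK/\epsilon$. If $\tau\ge1+n^{-1/2}$, no scheme improves on this by more than an absolute factor. For finer geometric schedules, reuse brings the cost down to order $(m/\epsilon)\sqrt n\,\ln(1/\sigma)$. The step size $n^{-1/2}$ at which the behavior changes is the one familiar from tempered importance sampling [5].

## 5. Conclusions

We have determined, up to absolute constants, how many model evaluations are needed to maintain a near-best polynomial surrogate along linear Gaussian tempering paths, and along geometric schedules for nondegenerate nonlinear problems at small noise. In both cases a step costs a fraction of a new surrogate, of the order of its inflated Fisher–Rao length capped at one. Reuse therefore removes the penalty for a fine schedule, but it cannot remove the cost of concentrating on the posterior.

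The lower bounds concern requirement (2.1), imposed at every step and for every model. They leave room for methods that exploit quantitative smoothness bounds, accept crude intermediate surrogates, or locate the posterior by other means. For sequences that revisit earlier regions, $\mathcal L$ can be much larger than $\mathcal D$, and our two bounds need not agree.

The upper bounds treat the biasing distributions as fixed, as they would be if the tempered moments were computed exactly. In an implementation of [14], each distribution is computed from the previous surrogate and so depends on the points being reused. We have not proved accuracy under this feedback. It is also open whether the logarithm in Proposition 3.4 is necessary.

## Appendix A. Proof of Lemma 3.1

By affine invariance, take $p=\mathcal N(0,I)$ and drop the index $k$. The case $N=0$ is trivial, so let $N\ge1$. Put $q=N/(N+n+1)$, so that $\varrho=(1+q)/(1-q)$.

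Let $H_\alpha$ be the orthonormal Hermite polynomials, fix $y$, and let $S_j=\sum_{|\alpha|\le j}H_\alpha(y)^2$. Mehler's formula gives, for $|z|<1$,
$$F(z):=\sum_{j\ge0}S_jz^j=(1-z)^{-1}(1-z^2)^{-n/2}\exp\frac{z|y|^2}{1+z}.$$
In particular, $F(q)p(y)=(1-q)^{-n-1}\bar p(y)$. Since $\kappa=S_Np$,
$$\frac{\kappa(y)}{m\bar p(y)}=\frac\omega b,\qquad\omega=\frac{S_Nq^N}{F(q)},\qquad b=m\,q^N(1-q)^{n+1}.$$

The number $b/(1-q)$ is the probability that a binomial variable with parameters $N+n+1$ and $q$ equals its mode $N$. That variable has variance $(n+1)q\ge\frac23$. Chebyshev's inequality therefore gives $b\ge c(1-q)/\sqrt{nq}$. It remains to prove
$$\omega\le C(1-q)/\sqrt{nq}.\tag{A.1}$$

For $z=qe^{i\theta}$ and $a=2q/(1-q^2)$, we have
$$\frac{1-q}{|1-z|}\le\frac{1-q^2}{|1-z^2|}=(1+a^2\sin^2\theta)^{-1/2}$$
and
$$\frac q{1+q}-\operatorname{Re}\frac z{1+z}=\frac{q(1-q)(1-\cos\theta)}{(1+q)|1+z|^2}.$$
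Cauchy's formula thus yields
$$\omega\le\frac1{2\pi}\int_{-\pi}^{\pi}(1+a^2\sin^2\theta)^{-(n+2)/4}\exp\Big(-\frac{q(1-q)(1-\cos\theta)}{(1+q)^3}|y|^2\Big)\,d\theta .$$

If $q\ge\frac12$, drop the exponential. Since $\int_{\mathbb R}(1+t^2)^{-(n+2)/4}dt\le C/\sqrt n$, we get $\omega\le C/(a\sqrt n)$, which gives (A.1).

If $q<\frac12$ and $|y|^2\ge n/4$, drop the first factor. The integrand is at most $e^{-cnq\theta^2}$, and (A.1) follows again.

If $q<\frac12$ and $|y|^2<n/4$, put $U(t)=\ln\big(F(qe^t)/F(q)\big)-Nt$ for $0\le t\le\ln\frac32$. The coefficients of $F$ are nonnegative, so $\omega\le e^{U(t)}$. We have $U(0)=0$, and differentiation gives
$$U'(0)=-\frac{nq}{1-q^2}+\frac{q|y|^2}{(1+q)^2}\le-\frac34nq,\qquad U''(t)\le Cnq .$$
Taking $t$ to be a small absolute constant gives $\omega\le e^{-cnq}$, which implies (A.1). ∎

## Appendix B. Proof of Lemma 3.2

The bound $2m$ holds because both projections have rank $m$. For the other bound, it suffices to show that $\|\dot P\|_{\rm tr}\le2mv$ along any smooth path of Gaussians $p_t$.

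Let $s$ denote multiplication by $\partial_t\ln p_t$. Differentiating $P\sqrt p\,f=\sqrt p\,f$ for $f\in V$ gives $\dot PP=\frac12X$, where $X=(I-P)sP$. Since $\dot P=\dot PP+P\dot P$, we have $\|\dot P\|_{\rm tr}\le\|X\|_{\rm tr}$.

Fix $t$ and identify $L^2(dy)$ with $L^2(p_t)$ by dividing by $\sqrt{p_t}$. Choose affine coordinates $x$ in which $p_t$ is standard normal and $\dot\Sigma$ is diagonal, with entries $A_j$. Let $b$ be the velocity of the mean in these coordinates. Then
$$s=\sum_j\big(\tfrac12A_j(x_j^2-1)+b_jx_j\big),\qquad v^2=\tfrac12\sum_jA_j^2+\varrho^{-1}|b|^2 .$$

Write $x_j=\partial_j+\partial_j^*$, where $\partial_jH_\alpha=\sqrt{\alpha_j}\,H_{\alpha-e_j}$. Only the parts of $s$ that raise the degree contribute to $X$. These are
$$U_1=\sum_jb_j\partial_j^*,\qquad U_2=\tfrac12\sum_jA_j(\partial_j^*)^2 .$$
They raise the degree by different amounts, so their contributions are orthogonal in the Frobenius inner product. For either of them, $U^*$ maps $V$ into $V$. Hence
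$$\|(I-P)UP\|_F^2=\|UP\|_F^2-\|U^*P\|_F^2=\sum_{|\alpha|\le N}\langle H_\alpha,[U^*,U]H_\alpha\rangle .$$
The commutators are $[U_1^*,U_1]=|b|^2I$ and $[U_2^*,U_2]H_\alpha=\sum_jA_j^2(\alpha_j+\frac12)H_\alpha$. By symmetry among $\alpha_1,\dots,\alpha_n$ and $N-|\alpha|$, the average of $\alpha_j$ over $|\alpha|\le N$ is $N/(n+1)$. Therefore
$$\|X\|_F^2=m\Big(|b|^2+\frac\varrho2\sum_jA_j^2\Big)=m\varrho v^2 .$$

Finally, $X$ vanishes on polynomials of degree at most $N-2$. There are $mn/(n+N)$ multi-indices of degree $N$, and no more than that of degree $N-1$. Since $\varrho\le2(n+N)/n$,
$$\|X\|_{\rm tr}^2\le\operatorname{rank}(X)\,\|X\|_F^2\le\frac{2mn}{n+N}\,m\varrho v^2\le4m^2v^2 .\qquad∎$$
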